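# What CAKE Learns: The Exact Risk of Convex Adaptive Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex Adaptive Kernel Density Estimation (CAKE) gives each training point its own mixture of bandwidths, and fits all the mixtures by ridge-penalized least squares cross validation. Its published convergence rates assume that the mixture weights are fixed in advance. We ask whether learning them helps. For Gaussian base kernels we find the exact asymptotic integrated squared error of the learned estimator, uniformly in the bandwidth and the penalty. The bias solves a biharmonic obstacle problem. Whenever the penalty is weak enough to permit this bias reduction, the variance is that of a sinc kernel with a diverging cutoff. As a result, for every sufficiently smooth density, oracle-tuned CAKE is asymptotically worse than the best ordinary Gaussian kernel estimator, by an explicit factor. We also show that the shape of the base kernel decides the rate. In one dimension and without a penalty, the best rate is $n^{-2/3}$ for the Epanechnikov kernel and $n^{-4/5}(\log n)^{2/5}$ for the Gaussian, while band-limited kernels attain $n^{-4/5}$.

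## 1 Introduction

Suppose that $x_1,\dots,x_n$ are drawn independently from an unknown density $f$ on $\mathbb R^d$, and that an estimator $\hat f$ is judged by its integrated squared error $\mathrm{ISE}(\hat f)=\int(\hat f-f)^2$. Kernel density estimation (KDE) averages copies of a kernel $k_h=h^{-d}k(\cdot/h)$ centred at the observations. One bandwidth may not suit all parts of the space, so Ganti and Gray (2011) proposed the CAKE estimator

$$\hat f(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^m\alpha_{ij}\,k_{h_j}(x-x_i),\qquad \alpha_{ij}\ge0,\quad\sum_j\alpha_{ij}=1.\tag{1}$$

The weights minimize the least squares cross validation (LSCV) score plus a penalty $\lambda\sum\alpha_{ij}^2$.

Ganti and Gray derive convergence rates for (1) when the weights are fixed constants. For the learned weights they prove a stability bound, which involves an unknown in-sample error. This leaves a basic question. *What is the risk of the estimator that the program returns, and is it smaller than if nothing had been learned?*

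**Previous Work.** Stone (1984) proved that LSCV selects a single bandwidth optimally. Dalelane (2005) obtained an exact oracle inequality for cross validation over a class of kernel shapes, and Rigollet and Tsybakov (2007) did so for convex aggregation with sample splitting. In these results all observations share one kernel.

Bandwidths that vary with the observation can reduce bias through the square root law of Abramson (1982); see Terrell and Scott (1992) and Giné and Sang (2010). Sain and Scott (1996) chose such bandwidths by LSCV after binning. Devroye and Lugosi (2000) showed that location-dependent bandwidths cannot be tuned optimally in $L_1$ for all densities.

The closest results concern programs with one weight per observation (Girolami & He, 2003). Kim and Scott (2010) and Cruz Cortés and Scott (2017) proved oracle inequalities and consistency for such programs. These are upper bounds, and cannot tell whether the learned estimator improves on KDE. We know of no exact risk formula for a program of this type.

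Several ideas used below come from elsewhere. Equivalent kernels for penalized estimators go back to Silverman (1984), and uniform approximation of the ISE by a deterministic quantity to Marron and Härdle (1986). A Fourier cutoff of order $\sqrt{\log n}$ is familiar from the estimation of normal mixtures (Kim, 2014). Showing that least squares overfits by exhibiting a feasible point correlated with the noise follows Birgé and Massart (1993) and Chatterjee (2014).

**Our Contributions.** Let $h$ be the smallest base bandwidth. For Gaussian kernels we show (Section 4) that, uniformly in $h$ and $\lambda$,

$$\mathrm{ISE}(\hat f)\sim h^4\,B\!\left(\frac{n\lambda}{h^4}\right)+\frac1{nh^d}\,W\!\left(n\lambda+\frac1{nh^d}\right),\tag{2}$$

with $B$ and $W$ defined in Section 3. The penalty enters the two terms at different scales. Reducing the bias requires $n\lambda=O(h^4)$, whereas keeping $W$ bounded requires $n\lambda$ to stay away from zero. No penalty does both.

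We deduce (Section 5) that the best tuning is asymptotically no better than leaving every weight at $1/m$, which is strictly worse than ordinary KDE. We then determine the exact order of the unpenalized risk for the Epanechnikov kernel, and show that learning can help when the kernel is band-limited. The longer proofs are given in full in the supplementary material.

**Notation.** Let $P$ be the law of $x_1$, $\mu$ the empirical measure, and $\nu=\mu-P$. We write $\mu(u)=\int u\,d\mu$. The norms of $L_2(\mathbb R^d)$ and $L_2(\mu)$ are $\|\cdot\|$ and $\|\cdot\|_n$, with matching inner products. The Fourier transform is $\mathcal Fu(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$. For a real radial multiplier $p$ and a function or finite signed measure $u$, define $p[u]$ by

$$\mathcal F(p[u])(\xi)=p(h\xi)\,\mathcal Fu(\xi).$$

Let $\Pi_r$ be the indicator of $\{|\xi|\le r\}$, and let $\omega$ be $(2\pi)^{-d}$ times the volume of the unit ball. Throughout, $N=nh^d$ and $\gamma=n\lambda$. The positive constants $c,C$ do not depend on $n$.

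## 2 The CAKE Program and its $L_2$ Error

We work under two assumptions.

**Assumption 1 (A1).** *The bandwidths are $h_j=c_jh$, where $m\ge2$ and $1=c_1<\dots<c_m$ are fixed.*

**Assumption 2 (A2).** *The density $f$ is bounded and continuous, and lies in the Sobolev space $H^2(\mathbb R^d)$.*

A1 is the fixed-ratio setting of Ganti and Gray. A2 covers all finite normal mixtures and allows $f$ to vanish. We let $h$ range over $H_n=[n^{-1/d+\eta},n^{-\eta}]$, for any fixed $0<\eta<1/(d(d+4))$.

Write $\alpha_{ij}=1/m+a_j(x_i)$, so that $a$ takes values in

$$\mathcal S=\Big\{a\in\mathbb R^m:\ a_j\ge-1/m,\ \sum_ja_j=0\Big\}.$$

Note that $|a|\le1$ on $\mathcal S$. Let $g_a$ be the corresponding density (1), and put

$$K_j(\xi)=\mathcal Fk(c_j\xi),\qquad w=\frac1m\sum_jK_j,\qquad D_j=K_j-w,\qquad V=\sum_jD_j^2.$$

Then $g_a=g_0+Aa$, where $g_0=w[\mu]$ and $Aa=\sum_jD_j[a_j\mu]$. The CAKE objective is

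$$\|g_a\|^2-\frac2{n^2}\sum_{i\ne i'}\sum_j\alpha_{ij}k_{h_j}(x_i-x_{i'})+\lambda\sum_{i,j}\alpha_{ij}^2 .$$

Add and subtract the terms with $i=i'$, and set $\kappa_j=k(0)c_j^{-d}$. Up to a term free of $a$, the objective becomes

$$J(a)=\|g_a-f\|^2-2\nu(Aa)+\frac2N\mu(\kappa\cdot a)+\gamma\|a\|_n^2.\tag{3}$$

Let $\hat a$ be a minimizer and $\hat f=\hat f_{h,\lambda}=g_{\hat a}$. By strict convexity of the squared norm, $\hat f$ is the same for all minimizers. It is therefore continuous in $(h,\lambda)$, and the suprema below are measurable.

The third term of (3) is the whole effect of leaving one point out. It is $O(1/N)$ however closely the weights follow the noise.

## 3 Bias and Variance Functionals

**Definition 1.** *A profile is a measurable map $a:\mathbb R^d\to\mathcal S$. For a profile $a$ and $\theta\in[0,\infty]$, let*

$$u(a)=f\sum_j\Big(\frac1m+a_j\Big)c_j^2,\qquad b(a)=\tfrac12\Delta u(a),\qquad Q_\theta(a)=\|b(a)\|^2+\theta P|a|^2.$$

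*Here $Q_\theta(a)=\infty$ if $b(a)\notin L_2$, and $\infty\cdot0=0$. A profile is regular if every $fa_j$ lies in $H^2$ and $\inf_{x,j}a_j(x)>-1/m$.*

**Definition 2.** *For the standard Gaussian kernel, $t\in(0,\infty]$ and $y\ge0$, let*

$$\Phi_{t,y}=w+(1-w)\frac{yV}{t+yV},\qquad W(t)=(2\pi)^{-d}\iint f(x)\,\Phi_{t,f(x)}(\xi)^2\,d\xi\,dx.$$

**Lemma 1.** *Put $\tau=m^{-1}\sum_jc_j^2$.*

*(i) $Q_\theta$ has a minimizer, and all its minimizers give the same $u_\theta=u(a)$ and $b_\theta=b(a)$. The function $B(\theta)=\|b_\theta\|^2$ is continuous on $[0,\infty]$, and*
$$0<B(0)\le B(\theta)\le B(\infty)=\tau^2\|\Delta f\|^2/4.$$

*(ii) There is a countable set $\mathcal A$ of regular profiles, containing $0$, such that $\inf_{\mathcal A}Q_\theta=\min Q_\theta$ for all $\theta$.*

*(iii) $W$ is positive, continuous and decreasing on $(0,\infty]$, and $W(t)\sim\omega(\log(1/t))^{d/2}$ as $t\to0$.*

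Without a penalty, the bias is given by the biharmonic double obstacle problem

$$B(0)=\tfrac14\min\big\{\|\Delta u\|^2:\ f\le u\le c_m^2f\big\}.$$

The mean squared bandwidth at $x$ is $h^2u(x)/f(x)$, so Abramson's law corresponds to a constant $u$.

## 4 ISE of CAKE with Gaussian Base Kernels

In this section $k$ is standard Gaussian. We first need two facts about the empirical measure. In both, $\rho\ge0$ is a fixed bounded measurable function, and $p$ ranges over a bounded set of radial Schwartz functions. All estimates are uniform in $p$ and in $h\in H_n$.

**Lemma 2.** *Uniformly in $r\ge0$,*

$$N\|\Pi_r[\rho\nu]\|^2=\omega r^dP\rho^2+o_P(1)(1+r^d).\tag{4}$$

*On any realization for which (4) holds with $o(1)$, and for every fixed $b\in L_2$,*

$$N\|p[\rho\nu]\|^2=(2\pi)^{-d}P\rho^2\int p^2+o(1),\qquad\langle b,p[\rho\nu]\rangle=o(N^{-1/2}).\tag{5}$$

**Lemma 3.** *Let $\epsilon=(\log n/N)^{1/2}$ and $\|u\|_*=\|(1-h^2\Delta)^du\|$. Almost surely, for all large $n$ and all $u\in H^{2d}$,*

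$$\|u\|_n\le C\|u\|_*,\qquad\|p[u\rho\nu]\|\le C\epsilon\|u\|_*,\qquad\|p[\rho\nu]\|_\infty\le C\epsilon.\tag{6}$$

*For a fixed bounded set $E$, the $L_2$ norm of $p[1_E\nu]$ outside the $\sqrt h$-neighbourhood of $E$ is $O(n^{-2})$.*

The proofs use only countably many functions $\rho$, built from $\mathcal A$, $f$ and finite unions of dyadic cubes. Call a realization *good* along a sequence of sample sizes if:

- Lemmas 2 and 3 hold on it, with $o(1)$, for all these $\rho$;
- $\mu\to P$ weakly;
- $\mu|a|^2\to P|a|^2$ for all $a\in\mathcal A$.

By a diagonal argument, every sequence of sample sizes has a subsequence along which almost every realization is good. The next two lemmas are deterministic statements about a good realization and arbitrary sequences $h\in H_n$, $\lambda\ge0$.

**Lemma 4 (weak penalty).** *Suppose that $\gamma\to0$ and $\gamma/h^4\to\theta\in[0,\infty]$. Put*

$$t=\gamma+1/N,\qquad T=\sqrt{\log(1/t)},\qquad v=\omega T^d/N,\qquad z=\Pi_{T+1}[\nu].$$

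*Then $\|z\|^2\sim v$, $\langle b_\theta,z\rangle=o(\sqrt v)$, and*

$$\|\hat f-f-h^2b_\theta-z\|^2=o(h^4+v).$$

*If also $v=O(h^4)$, then $n^{-1}\sum_{i,j}\hat\alpha_{ij}c_j^2\delta_{x_i}$ converges weakly to $u_\theta(x)\,dx$.*

The function $z$ is the noise of a sinc kernel estimator. The learned weights thus undo the Gaussian smoothing of the noise, up to frequency about $T/h$.

**Lemma 5 (strong penalty).** *If $\gamma\to\gamma_0\in(0,\infty]$, then*

$$\|\hat f-f\|^2=h^4B(\infty)+W(\gamma_0)/N+o(h^4+1/N).$$

**Theorem 6.** *Let $\mathrm{AISE}(h,\lambda)$ be the right side of (2). Under A1 and A2, with Gaussian base kernels,*

$$\sup_{h\in H_n,\ \lambda\ge0}\left|\frac{\mathrm{ISE}(\hat f_{h,\lambda})}{\mathrm{AISE}(h,\lambda)}-1\right|\longrightarrow0\quad\text{in probability.}$$

*Proof.* It suffices to show that the ratio tends to 1 on a good realization, along any sequence $(h,\lambda)$. Passing to a subsequence, we may assume that $\gamma$ and $\gamma/h^4$ converge in $[0,\infty]$.

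If $\gamma\to0$, Lemma 4 gives $\mathrm{ISE}=h^4B(\theta)+v+o(h^4+v)$. Otherwise $\gamma/h^4\to\infty$ and Lemma 5 applies. In both cases Lemma 1 shows that AISE has the same expansion. The remainder is $o(\mathrm{AISE})$ because $B\ge B(0)>0$ and $W\ge W(\infty)>0$. □

Since the convergence is uniform, it covers a plug-in choice of $h$ and a cross-validated $\lambda$, as used by Ganti and Gray. It also covers an oracle that knows $f$ and sees the sample.

## 5 Comparison with KDE and the Role of the Base Kernel

**Corollary 7.** *In the setting of Theorem 6, let $\tilde f_h$ be the ordinary Gaussian KDE. Then, in probability,*

$$\frac{\inf_{h\in H_n,\,\lambda\ge0}\mathrm{ISE}(\hat f_{h,\lambda})}{\inf_{h\in H_n}\mathrm{ISE}(\tilde f_h)}\longrightarrow\left[\frac1{m^2}\sum_{j,l}\Big(\frac{2\tau}{c_j^2+c_l^2}\Big)^{d/2}\right]^{4/(d+4)}>1.\tag{7}$$

*The numerator is asymptotic to the best ISE of the unlearned estimator $g_0$. With $\lambda=0$, the best ISE has exact order $n^{-4/(d+4)}(\log n)^{2d/(d+4)}$.*

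*Proof.* Put $R_n=\inf_h\{h^4B(\infty)+W(\infty)/N\}$. Letting $\lambda\to\infty$ gives $\inf\mathrm{AISE}\le R_n$.

Conversely, take any sequence with $\mathrm{AISE}=O(n^{-4/(d+4)})$. The lower bounds on $B$ and $W$ force $h\asymp n^{-1/(d+4)}$. Then $W(\gamma+1/N)$ is bounded, so $\gamma$ stays away from zero and $B(\gamma/h^4)\to B(\infty)$. Hence $\inf\mathrm{AISE}\sim R_n$.

For $u\in H^2$, Plancherel's identity and dominated convergence give

$$h^{-2}(K_j[u]-u)\to\tfrac12c_j^2\Delta u\quad\text{in }L_2.\tag{8}$$

By (5) and (8), uniformly on $H_n$ and in probability,

$$\mathrm{ISE}(g_0)\sim h^4B(\infty)+\frac{W(\infty)}N,\qquad\mathrm{ISE}(\tilde f_h)\sim\frac{h^4}4\|\Delta f\|^2+\frac{(4\pi)^{-d/2}}N.$$

The minimum over $h$ of $Bh^4+W/(nh^d)$ is proportional to $B^{d/(d+4)}(W/n)^{4/(d+4)}$. Since $W(\infty)=m^{-2}\sum_{j,l}(2\pi(c_j^2+c_l^2))^{-d/2}$, the limit in (7) follows. It exceeds 1 by Jensen's inequality.

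For $\lambda=0$, use $W(1/N)\asymp(\log n)^{d/2}$ on $H_n$ and minimize over $h$. □

The limit does not depend on $f$. For $d=1$ and bandwidths in the ratio $1:3:9$, it is about $1.60$.

Our last result shows that the damage depends on how fast $\mathcal Fk$ decays.

**Theorem 8.** *Assume A1 and A2. Let $\lambda=0$, and let $h$ be deterministic with $h\to0$ and $N\to\infty$.*

*(i) For the Epanechnikov kernel $k(x)\propto(1-|x|^2)_+$,*

$$\mathbb E\,\mathrm{ISE}(\hat f)\asymp h^4+(nh^d)^{-(d+3)/(2d+3)}.$$

*The best rate is therefore $n^{-4(d+3)/(d^2+11d+12)}$.*

*(ii) Let $k$ be a radial Schwartz density with identity covariance and compactly supported Fourier transform. There is $C_k$, depending only on $k$, such that for large $n$*

$$\mathbb E\,\mathrm{ISE}(\hat f)\le C_k\big(h^4B(0)+1/N\big).$$

*If $f>0$ everywhere and $d\le4$, then $B(0)\to0$ as $c_m\to\infty$.*

In one dimension, part (i) gives $n^{-2/3}$, the rate of a histogram. A kernel for part (ii) is obtained by squaring the inverse Fourier transform of a radial bump function and rescaling. The best bound in (ii) is of order $B(0)^{d/(d+4)}n^{-4/(d+4)}$. So for positive $f$ and $d\le4$, a large enough $c_m$ makes the same program beat the best Gaussian KDE by any prescribed factor.

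## 6 Conclusions

Learning the CAKE weights has two effects. It finds the bandwidth profile of least bias, and it fits the sampling noise at every frequency the constraints allow. The ridge penalty suppresses the first effect before the second. With Gaussian kernels the net gain at the best tuning is zero, while a band-limited kernel caps the noise that can be fitted.

These results are asymptotic, for a fixed density in $H^2$ and fixed bandwidth ratios. They do not conflict with the finite-sample comparisons of Ganti and Gray, which were against other adaptive estimators. We have not treated densities with jumps, or base bandwidths of different orders.

## Supplementary Material

Below, $\mathbf e=(1,-1,0,\dots,0)\in\mathbb R^m$ and $D=K_1-K_2$. Thus $A(y\mathbf e)=D[y\mu]$ for a scalar function $y$.

### A Proof of Lemma 1

(i) The profiles form a convex, weakly compact subset of $L_2(P)$. The map $a\mapsto u(a)$ is affine and continuous into $L_2$, so both terms of $Q_\theta$ are weakly lower semicontinuous. Hence a minimizer exists. Strict convexity makes $b_\theta$ unique. Since $\Delta$ is injective on $L_2$, $u_\theta$ is also unique, and $b_\theta\ne0$ because $u_\theta\ge f$. The bounds on $B$ follow from the definition of $B(0)$ and comparison with $a=0$.

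Let $\theta_n\to\theta$, with minimizers $a_n$. Testing with a minimizer of $Q_\theta$ gives $\limsup Q_{\theta_n}(a_n)\le\min Q_\theta$. Along a subsequence, $a_n$ has a weak limit $a$, and each term of $Q_\theta(a)$ is at most the lower limit of the corresponding term of $Q_{\theta_n}(a_n)$. So $a$ is a minimizer and both terms converge. This gives $B(\theta_n)\to B(\theta)$.

(ii) Let $b(a)\in L_2$, so that $u(a)\in H^2$. Let $a^*$ be a profile with $u(a^*)=u(a)$ that puts weight only on $c_1$ and $c_m$. Each $fa_j^*$ is a linear combination of $f$ and $u(a)$, and so lies in $H^2$.

Take $\chi\in C_c^\infty(\{f>0\})$ with $0\le\chi\le1$, and a nonnegative mollifier $\phi_s$ of small radius $s$. Define $a^s$ by

$$fa^s=(\chi fa)*\phi_s+(1-\chi)fa^*,$$

with $a^s=0$ where $f=0$. Then $\sum_ja^s_j=0$ and $fa_j^s\in H^2$. As $s\to0$, we have $u(a^s)\to u(a)$ in $H^2$ and $a^s\to\chi a+(1-\chi)a^*$ in $L_2(P)$. Also $a_j^s\ge-(1+o(1))/m$ uniformly, because $f$ is continuous and positive near the support of $\chi$.

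Hence $(1-\delta)a^s$ is regular for small $s$. Letting $s\to0$, $\delta\to0$ and $\chi\uparrow1$ on $\{f>0\}$ shows that regular profiles approximate the pair $(a,b(a))$ in $L_2(P)\times L_2$. This space is separable, so a countable family suffices. For $\theta=\infty$ the minimizer is $0$.

(iii) Positivity and monotonicity follow from $0<w\le1$, and continuity from dominated convergence. Put $T^2=\log(1/t)$ and $\xi=T\zeta$. We have $V(\xi)\sim(1-1/m)e^{-|\xi|^2}$ at infinity. So for $y>0$ and almost every $\zeta$, $\Phi_{t,y}(T\zeta)\to1\{|\zeta|<1\}$. For $T\ge1$ and $y\le\|f\|_\infty$, this function is at most $Ce^{-|\zeta|^2/2}$. Dominated convergence gives $W(t)/T^d\to\omega$. □

### B Proof of Lemma 2

Let $S_R=\mathcal F^{-1}\Pi_R$, so that $S_R*S_R=S_R$ and $\|S_R\|^2=\omega R^d$. Put $\phi_x=\rho(x)S_R(\cdot-x)-S_R*(\rho f)$. Then

$$\|S_R*(\rho\nu)\|^2=n^{-2}\sum_{i,i'}\langle\phi_{x_i},\phi_{x_{i'}}\rangle.$$

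As $\|S_R*(\rho f)\|\le\|\rho f\|$, the diagonal contributes $n^{-1}(\omega R^d\mu(\rho^2)+O(R^{d/2}))$ for $R\ge1$.

The kernel $\langle\phi_x,\phi_{x'}\rangle$ is the doubly centred version of $\rho(x)\rho(x')S_R(x-x')$, whose second moment is at most $CR^d$. So the off-diagonal part has mean zero and variance at most $CR^d/n^2$. It exceeds $\delta R^d/n$ in absolute value with probability at most $C\delta^{-2}R^{-d}$.

Take a union bound over $R=(1+\delta)^l\log n$, $l\ge0$, and use that $\|S_R*(\rho\nu)\|$ increases with $R$. With $R=r/h$, this proves (4) for $r\ge h\log n$. Monotonicity covers smaller $r$, since $h\log n\to0$.

The first part of (5) follows from

$$\|p[\rho\nu]\|^2=-\int_0^\infty\|\Pi_r[\rho\nu]\|^2\,(p^2)'(r)\,dr.$$

For the second, split the frequencies at $|h\xi|=\delta$. The low frequencies of $p[\rho\nu]$ have norm at most $(C\delta^{d/2}+o(1))N^{-1/2}$. The high frequencies of $b$ have norm $o(1)$. Apply Cauchy–Schwarz to each part and let $\delta\to0$. □

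### C Proof of Lemma 3

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Section 5.1). Together with Borel–Cantelli, they imply that for a class of sets of finite VC dimension, almost surely for large $n$, every set $E$ in the class satisfies

$$|\nu(E)|\le C\big(\sqrt{P(E)\log n/n}+\log n/n\big).$$

Apply this to the intersections of balls with the sets $\{\rho>s\}$. Rational parameters suffice, by monotone limits. Integrating in $s$, every ball $E$ of radius $rh$ satisfies

$$h^{-d}|(\rho\nu)(E)|\le C(r^{d/2}\epsilon+\epsilon^2).$$

Let $G$ have Fourier transform $(1+|\xi|^2)^{-d}$. As a gamma mixture of centred Gaussians, it is a bounded, radially decreasing density. Its layer-cake representation by balls gives $\|G_h*(\rho\nu)\|_\infty\le C\epsilon$.

Now write $uu'=G_h*(1-h^2\Delta)^d(uu')$ for $u,u'\in H^{2d}$. The Leibniz rule and Cauchy–Schwarz yield

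$$|\nu(\rho uu')|\le C\epsilon\|(1-h^2\Delta)^d(uu')\|_1\le C\epsilon\|u\|_*\|u'\|_*.$$

Taking $\rho=1$ and $u'=u$ gives the first bound in (6). Taking $u'=p[\phi]$ with $\|\phi\|=1$ gives the second by duality, since $\|p[\phi]\|_*\le C$. The third holds because $p[\rho\nu]$ is the convolution of $G_h*(\rho\nu)$ with a kernel of bounded $L_1$ norm.

Finally, $|p[1_E\nu](x)|\le C_Mh^{-d}(h/\mathrm{dist}(x,E))^M$ for every $M$. Since $h\le n^{-\eta}$, a large $M$ gives the last claim. □

### D Proof of Lemma 4

By (4), $\|z\|^2\sim v$. The part of $z$ with $|h\xi|\le1$ has squared norm $O(1/N)=o(v)$, and the part of $b_\theta$ with $|h\xi|>1$ has norm $o(1)$. Hence $\langle b_\theta,z\rangle=o(\sqrt v)$.

*Step 1: frequencies above the cutoff are negligible.* Let $\zeta_j=((1-\Pi_{T+1})D_j)[\nu]$, so that

$$\nu(Aa)=\langle z,Aa\rangle+\langle a,\zeta\rangle_n.\tag{9}$$

We have $|D_j|\le e^{-|\xi|^2/2}$. Using (6), and then (4) on shells of unit width,

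$$\|\zeta\|_n^2\le\frac CN\sum_{l\ge1}(T+l)^{5d}e^{-(T+l)^2}=o(t/N).$$

Since $\|a\|_n\le1$, it follows that $|\langle a,\zeta\rangle_n|\le o(1)(\gamma\|a\|_n^2+1/N)$. Define

$$F(a)=\|g_a-f-z\|^2+\gamma\|a\|_n^2.$$

Up to a term free of $a$, (3) now reads $J(a)=(1+o(1))F(a)+O(1/N)$, uniformly over feasible $a$. Therefore

$$F(\hat a)\le(1+o(1))\min F+O(1/N).\tag{10}$$

*Step 2: the noise below the cutoff can be fitted.* Fix $a^0\in\mathcal A$, with $a^0=0$ if $\theta=\infty$. By (5) and (8),

$$\|g_{a^0}-f-h^2b(a^0)\|=o(h^2)+O(N^{-1/2}).$$

Fix $\delta>0$. Choose a finite union $E$ of dyadic cubes with $P(E^c)\le\delta^2$, whose closure has a compact neighbourhood $E'\subset\{f>0\}$. Put $\rho=1_{E'}/f$.

Let $0\le\psi\le1$ be a smooth radial cutoff with derivatives bounded independently of $T$. We take it supported in $1\le|\xi|\le T-1$ and equal to 1 on $2\le|\xi|\le T-2$. Define

$$q=\psi/D,\qquad y=q[1_E\nu],\qquad a=a^0+\rho y\,\mathbf e,\qquad L=t^{-1/2}e^{-T/2}.$$

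Every Schwartz seminorm of $q$ is at most $CT^Ce^{(T-1)^2/2}$. So $q/L$ is bounded in the Schwartz space.

We claim that $\epsilon L\to0$. If $t\ge N^{-1/2}$, then $\epsilon L\le N^{-1/4}\sqrt{\log n}$. Otherwise $T^2\ge c\log n$, and $t\ge1/N$ gives $\epsilon L\le e^{-T/2}\sqrt{\log n}$. Both bounds tend to zero.

Lemmas 2 and 3 now give

$$\|y\|_\infty\le C\epsilon L\to0,\qquad\|y\|_*\le CLN^{-1/2},\qquad\|1_{(E')^c}\,y\|\le CLn^{-2}.$$

Thus $a$ is feasible for large $n$. Since $\gamma L^2\le e^{-T}$, we also have $\gamma\|a-a^0\|_n^2=o(1/N)$. Moreover,

$$g_a-g_{a^0}=D[\rho y\mu]=\psi[1_E\nu]-D[1_{(E')^c}\,y]+D[\rho y\nu].$$

The last two terms have norm $o(N^{-1/2})$, by the bounds on $y$ and (6). By (4),

$$\|z-\psi[1_E\nu]\|\le\|\Pi_{T+1}[1_{E^c}\nu]\|+\|(\Pi_{T+1}-\psi)[1_E\nu]\|\le(\delta+o(1))\sqrt v.$$

Together these estimates give

$$F(a)^{1/2}\le h^2Q_\theta(a^0)^{1/2}+\delta\sqrt v+o(h^2+\sqrt v).$$

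As $\delta$ and $a^0$ are arbitrary, (10) and Lemma 1(ii) imply

$$F(\hat a)\le h^4\min Q_\theta+o(h^4+v).\tag{11}$$

*Step 3: identification of the bias.* If $h^4=o(v)$, then (11) already proves the lemma. Arguing along subsequences, we may therefore assume $v=O(h^4)$.

By (11), $e_n=h^{-2}(\hat f-f-z)$ is bounded in $L_2$. Pass to a subsequence on which $e_n$ converges weakly to some $e$. The nonnegative measures $(1/m+\hat a_j)\mu$ sum to $\mu$. So on a further subsequence they converge weakly to $(1/m+a_j)P$ for some profile $a$.

If $\mathcal F\phi\in C_c^\infty$, then $\langle\phi,f+z\rangle=\mu(\phi)$ for large $n$. Also $h^{-2}(K_j[\phi]-\phi)\to\frac12c_j^2\Delta\phi$ uniformly. Hence

$$\langle\phi,e_n\rangle=h^{-2}\sum_j\mu\big((1/m+\hat a_j)(K_j[\phi]-\phi)\big)\longrightarrow\tfrac12\langle\Delta\phi,u(a)\rangle,$$

so $e=b(a)$.

For bounded continuous vector-valued $\phi$ we have $\|\hat a\|_n^2\ge2\mu(\hat a\cdot\phi)-\mu|\phi|^2$. Taking limits and then the supremum over $\phi$ gives $\liminf\|\hat a\|_n^2\ge P|a|^2$. Consequently

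$$Q_\theta(a)\le\liminf h^{-4}F(\hat a)\le\limsup h^{-4}F(\hat a)\le\min Q_\theta.$$

Thus $a$ minimizes $Q_\theta$, and so $e=b_\theta$ and $u(a)=u_\theta$. Each of the two terms of $h^{-4}F(\hat a)$ satisfies its own lower limit inequality, so both converge. In particular $\|e_n\|\to\|b_\theta\|$, and $e_n\to b_\theta$ strongly. The limits do not depend on the subsequence, which proves both assertions. □

### E Proof of Lemma 5

We construct an almost stationary feasible point. Put $r=h^2+N^{-1/2}$ and fix $\delta>0$. Constants multiplying $\delta$ below do not depend on $\delta$.

Choose finitely many disjoint dyadic cubes $E_l$, $l\ge1$, and values $f_l\in[0,\|f\|_\infty]$ with $|f-f_l|\le\delta$ on $E_l$. Choose them so that the complement $E_0$ of their union has $P(E_0)\le\delta^2$. Write $\nu_l=1_{E_l}\nu$, and for $l\ge1$ define

$$\Phi_l=\Phi_{\gamma,f_l},\qquad q_{jl}=\frac{D_j(1-w)}{\gamma+f_lV},\qquad\tilde a_j=\sum_{l\ge1}q_{jl}[\nu_l].$$

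These multipliers are bounded in the Schwartz space, and they satisfy

$$w+f_l\sum_jD_jq_{jl}=\Phi_l,\qquad D_j(\Phi_l-1)+\gamma q_{jl}=0.\tag{12}$$

We have $\sum_j\tilde a_j=0$ and $\|\tilde a\|_\infty=O(\epsilon)$. So $\tilde a$ is feasible for large $n$.

Let $p$ be any of these multipliers and $l\ge1$. By Lemma 3, the squared norm of $p[\nu_l]$ outside $E_l$ is $O(\sqrt h\,\epsilon^2+n^{-4})=o(1/N)$. We may thus treat these functions as having disjoint supports. With (5), this gives

$$\Big\|\sum_{l\ge1}(f-f_l)q_{jl}[\nu_l]\Big\|\le(C\delta+o(1))N^{-1/2}.$$

Now $A\tilde a=\sum_jD_j[f\tilde a_j]+\sum_jD_j[\tilde a_j\nu]$, and the second sum has norm $o(N^{-1/2})$ by (6). Using (5) for $w[\nu_0]$, then (8) and the first identity in (12), we obtain

$$g_{\tilde a}-f=h^2b_\infty+\sum_{l\ge1}\Phi_l[\nu_l]+e,\qquad\|e\|\le(C\delta+o(1))r.\tag{13}$$

Let $\Gamma$ be half the gradient of $J$ at $\tilde a$ in $L_2(\mu)$. By the second identity in (12),

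$$\Gamma_j=D_j[g_{\tilde a}-f-\nu]+\frac{\kappa_j}N+\gamma\tilde a_j=D_j[h^2b_\infty+e-\nu_0]+\frac{\kappa_j}N.$$

Since $D_j(0)=0$, dominated convergence gives $\|D_j[b_\infty]\|_*\to0$. So $\|\Gamma\|_n\le(C\delta+o(1))r$ by (5) and (6). With $a'=\hat a-\tilde a$,

$$0\ge J(\hat a)-J(\tilde a)=2\langle\Gamma,a'\rangle_n+\|Aa'\|^2+\gamma\|a'\|_n^2\ge\|Aa'\|^2-\|\Gamma\|_n^2/\gamma.$$

Hence (13) also holds with $\hat f$ in place of $g_{\tilde a}$.

By (5), the inner product of the first two terms on the right of (13) is $o(r^2)$, and

$$N\Big\|\sum_{l\ge1}\Phi_l[\nu_l]\Big\|^2\to(2\pi)^{-d}\sum_{l\ge1}P(E_l)\int\Phi_{\gamma_0,f_l}^2=W(\gamma_0)+O(\delta).$$

The last equality holds because $y\mapsto\int\Phi_{\gamma_0,y}^2$ is Lipschitz on $[0,\|f\|_\infty]$. Let $\delta\to0$. □

### F Proof of Theorem 8

*(i) Preliminaries.* Put $s=(d+3)/2$. The transform $\mathcal Fk$ is a multiple of $|\xi|^{-d/2-1}$ times the Bessel function of order $d/2+1$ at $|\xi|$. So at infinity it equals $c|\xi|^{-s}(\cos(|\xi|-\vartheta)+O(1/|\xi|))$ for some phase $\vartheta$. Since $c_2\ne1$, it follows that for large $T$,

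$$|K_j(\xi)|\le C(1+|\xi|)^{-s},\qquad\int_{1\le|\xi|\le2}D(T\xi)^2\,d\xi\ge cT^{-2s}.\tag{14}$$

In this part of the proof, let $T=N^{1/(2d+3)}$ and $v=T^d/N=T^{-2s}$. Note that $1/N=o(v)$. The usual bias and variance calculation gives $\mathbb E\|g_0-f\|^2=O(h^4+1/N)$.

For fixed $M\ge1$, use (9) with the cutoff $MT$ in place of $T+1$. Then $\mathbb E\|z\|^2\le CM^dv$. The convolution kernel $U$ that defines $\zeta_j$ satisfies

$$\|U\|^2\le Ch^{-d}(MT)^{-3},\qquad\|U\|_\infty\le Ch^{-d}(MT)^{d/2}.$$

The second bound uses the boundedness of $k$, and Cauchy–Schwarz on the removed frequencies. Conditioning on $x_1$ gives $\mathbb E\zeta_j(x_1)^2\le C\|U\|^2/n+C\|U\|_\infty^2/n^2$. Therefore, with $C$ independent of $M$,

$$\mathbb E\,\nu(A\hat a)\le C\big(M^dv\,\mathbb E\|A\hat a\|^2\big)^{1/2}+(CM^{-3/2}+o(1))v.\tag{15}$$

*Upper bound.* Combine $J(\hat a)\le J(0)$ with (15) for $M=1$ and with $\|A\hat a\|\le\|\hat f-f\|+\|g_0-f\|$. Solving the resulting quadratic inequality gives $\mathbb E\|\hat f-f\|^2\le C(h^4+v)$.

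*The lower bound $ch^4$.* Take $\phi\in C_c^\infty$ equal to $|x|^2$ on $|x|\le2R$, with Hessian bounded independently of $R$. For small $h$, Taylor's formula gives

$$\langle\phi,\hat f\rangle-\mu(\phi)\ge h^2\big(c\,\mu\{|x|\le R\}-C\mu\{|x|>R\}\big).$$

For a large fixed $R$, taking expectations gives $\mathbb E\langle\phi,\hat f-f\rangle\ge ch^2$. Hence $\mathbb E\|\hat f-f\|^2\ge ch^4$.

*The lower bound $cv$.* By the previous bound, we may assume $h^4=o(v)$. Fix a cube on which $f\ge c$. Pack its concentric half with disjoint cubes $I$ of side $\ell=h/T$. Their number is of order $\ell^{-d}=nv$.

Let $\psi=\Delta^d\psi_0$, where $\psi_0\ge0$ is a nonzero smooth radial function supported in $|x|<1/2$. Then $\mathcal F\psi$ does not vanish on $1\le|\xi|\le2$. Let $\psi_I$ be $\psi(\cdot/\ell)$ translated to the centre of $I$, and put $Y_I=\nu(D[\psi_I])$.

By (14), $\|D[\psi_I]\|^2\ge c\ell^dT^{-2s}=c/n$. The function $D[\psi_I]$ is bounded by $C$, and it is supported on a set of probability $O(h^d)$ where $f\ge c$. Hence

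$$\mathbb EY_I^2\ge c/n^2,\qquad\mathbb EY_I^4\le3(\mathbb EY_I^2)^2+Cn^{-2}\mathbb EY_I^2\le C(\mathbb EY_I^2)^2.$$

Hölder's inequality gives $\mathbb E|Y_I|\ge c/n$. So $y=\sum_I\mathrm{sign}(Y_I)\psi_I$ satisfies $\mathbb E\,\nu(D[y])\ge cv$.

We can write $y=(\ell^2\Delta)^dy_0$ with $\|y\|+\|y_0\|\le C$. As $s\le2d$, we have $|D(h\xi)|\le CT^{-s}(1+|\ell\xi|^{-2d})$. It follows that $\|D[y]\|^2\le Cv$.

For a small constant $\delta$, the weights $a=\delta(y/f)\mathbf e$ are feasible, and

$$Aa=\delta D[y]+\delta\sum_I\mathrm{sign}(Y_I)\,e_I,\qquad e_I=D[(\psi_I/f)\nu].$$

We have $\mathbb E\|e_I\|^2\le CT^{-d}/n$, and each point lies in the supports of $O(T^d)$ of the $e_I$. Pointwise Cauchy–Schwarz gives $\mathbb E\|Aa\|^2\le C\delta^2v$.

Next, $\nu(e_I)=\iint H\,d\nu\,d\nu$, where $H(x,x')=(k_{h_1}-k_{h_2})(x-x')\psi_I(x')/f(x')$. The three quantities $\mathbb EH(x_1,x_2)^2$, $\mathbb E|H(x_1,x_2)|$ and $\mathbb E|H(x_1,x_1)|$ are all $O(T^{-d})$. Separating diagonal and off-diagonal terms, as in Lemma 2, gives $\mathbb E|\nu(e_I)|\le CT^{-d/2}/n$. The sum over $I$ is $o(v)$.

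Substituting into (3), we get $\mathbb EJ(a)\le(C\delta^2-c\delta+o(1))v$, which is at most $-cv$ for a small fixed $\delta$. On the other hand,

$$J(a)\ge J(\hat a)\ge-2\nu(A\hat a)-C/N.$$

So $\mathbb E\,\nu(A\hat a)\ge cv$. Applying (15) with a large fixed $M$ gives $\mathbb E\|A\hat a\|^2\ge cv$. Since $\mathbb E\|g_0-f\|^2=o(v)$, we conclude that $\mathbb E\|\hat f-f\|^2\ge cv$. Balancing $h^4$ against $v$ gives the stated best rate.

*(ii)* Let $\mathcal Fk$ be supported in $|\xi|\le\Lambda$, and put $z=\Pi_\Lambda[\nu]$. Then $\nu(Aa)=\langle z,Aa\rangle$ and $\mathbb E\|z\|^2\le\omega\Lambda^d/N$. Up to a term free of $a$,

$$J(a)=\|g_a-f-z\|^2+2\mu(\kappa\cdot a)/N.$$

The values of $\kappa\cdot a$ on $\mathcal S$ lie in an interval of length at most $k(0)$. So for every profile $a^0$,

$$\|\hat f-f\|\le\|g_{a^0}-f\|+2\|z\|+\sqrt{2k(0)/N}.$$

Choose a regular $a^0$ with $\|b(a^0)\|^2\le2B(0)$. Relation (8) holds for this kernel too, and gives

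$$\mathbb E\|g_{a^0}-f\|^2\le(2B(0)+o(1))h^4+\|k\|^2/N.$$

This proves the risk bound.

For the last claim, choose $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\|\Delta((1-\chi)f)\|$ arbitrarily small. Let $\phi_R(x)=\phi_0(\log|x|/\log R)$, where $\phi_0\ge0$ is smooth, equals 1 on $(-\infty,1]$ and vanishes on $[2,\infty)$. For $d\le4$ we have $\|\Delta\phi_R\|^2\le C/\log R$.

For large $R$, the function $u=(1-\chi)f+\|f\|_\infty\phi_R$ satisfies $u\ge f$ and has $\|\Delta u\|$ small. Since $f$ is positive and continuous and $\phi_R$ has compact support, $u\le c_m^2f$ for all large $c_m$. Hence $B(0)\to0$. □
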